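\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{An Efficient Algorithm for Fair Multi-Agent Bandits\\
with Instance-Adaptive Multiplicative Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fair multi-agent bandit problem, $N$ agents share the arm pulled in each
of $T$ rounds, and the learner seeks the distribution over $K$ arms that
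maximizes the product of their expected rewards. Jones, Nguyen and Nguyen gave an
efficient algorithm with regret $\tO(\sqrt{NKT}+NK)$. The optimal product $\OPT$
is often exponentially small in $N$, and then every worst-case bound is vacuous
for exponentially many rounds. We give an efficient algorithm whose regret on
every instance is, with high probability,
$\OPT\cdot\tO(\sqrt{VKT}+(1+S)K)$. Here $u^\star$ is the vector of optimal
utilities, $S=\sum_j(1/u^\star_j-1)$, and $V$ measures the variance of the single
number $\sum_j r_j/u^\star_j$ for a reward vector $r$. The algorithm knows none of
these quantities, and the hidden logarithms do not involve $N$. Both terms are
necessary. The regret is also $\tO(\sqrt{\kappa\,\OPT\,KT})$, where
$\kappa\in[1,N]$ measures the unknown correlation between agents and equals $1$
when they are uncorrelated. This improves on both the efficient and the
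inefficient algorithm of Jones et al.
\end{abstract}

\section{Introduction}

A public policy or a shared system setting is one choice that affects many people
in different ways. Hossain, Micha and Shah \cite{HMS} modeled the task of learning
such a choice as the multi-agent multi-armed bandit (MA-MAB) problem. In each
round the learner picks a distribution over $K$ arms and draws one arm from it,
and each of $N$ agents receives a random reward in $[0,1]$. A distribution is
judged by its Nash social welfare, the product of the agents' expected rewards.
Unlike the sum, the product cannot be large while some agent is ignored. Regret is
measured against the largest possible product, $\OPT$.

Hossain et al.\ obtained regret of order $\sqrt T$ with an algorithm that is not
known to be efficient. Jones, Nguyen and Nguyen \cite{JNN} gave an efficient
algorithm with regret $\tO(\sqrt{NKT}+NK)$ and an inefficient one with regret
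$\tO(\sqrt{KT}+N^2K)$. To our knowledge these are the best published bounds for
this objective (Table~\ref{tab:compare}). The first holds under any dependence
between the agents' rewards. The proof of the second adds variances across agents,
so we read it as a result about independent rewards. Theorem~\ref{thm:lower}(b)
shows that it needs some such assumption.

These bounds ignore the scale of the objective. Suppose that the optimal policy
gives every agent a utility between $0.1$ and $0.9$. Then $\OPT\le 0.9^N$, and
any algorithm at all has regret at most $T\cdot\OPT$. Even a bound of $\sqrt{KT}$
says nothing until $T\ge K/\OPT^2$, which is exponential in $N$. A better
worst-case analysis cannot help, since $\sqrt{KT}$ is already necessary for one
agent. We therefore ask:

\medskip
\emph{Can an efficient algorithm lose only a small fraction of the optimal
welfare, at the best rate that the utilities and the noise of the instance allow?}
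\medskip

\textbf{Our main contribution} is such an algorithm. Let $u^\star_j$ be the
utility of agent $j$ under the optimal policy, and let $S=\sum_j(1/u^\star_j-1)$.
Let $V$ be the largest average within-arm variance of $\sum_jr_j/u^\star_j$ under
a policy with welfare at least $\OPT/2$. With high probability, the regret is
\begin{equation}\label{eq:intro}
 R_T=\OPT\cdot\tO\bigl(\sqrt{VKT}+(1+S)K\bigr).
\end{equation}
In our bounds $\tO$ hides only powers of $\ln(KT/\delta)$, where $\delta$ is the
failure probability. We assume nothing about the joint law of the agents' rewards.
If $\kappa\in[1,N]$ is the correlation parameter of Section~\ref{sec:prelim}, the
result has the following consequences.
\begin{itemize}
\item The regret is always $\tO(\sqrt{\kappa\,\OPT\,KT})$. This implies both
bounds of \cite{JNN} with one efficient algorithm, removes their additive terms,
and gains a factor $\sqrt{\OPT}$.
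\item In the example above $S\le9N$, and the policy has welfare at least
$(1-\epsilon)\OPT$ in all but $\tO(\kappa NK/\epsilon^2)$ rounds. The earlier
bounds give only a number exponential in $N$.
\item The algorithm solves $O(K\log T)$ convex programs in total, where the
efficient algorithm of \cite{JNN} solves one in every round.
\end{itemize}
We also show that the first term of \eqref{eq:intro} is necessary for every
reward distribution of the best arm, and that the second is necessary for every
utility vector with $S\ge1$. Finally, a second choice of parameters gives a bound
in expectation with no logarithm in its leading term. Our results are theoretical,
and the absolute constants are large.

\begin{table}[t]
\centering\small
\caption{Regret bounds for the MA-MAB problem. Always $\OPT\cdot(1+S)\le1$.}
\label{tab:compare}
\begin{tabular}{llcl}
\toprule
Regret & Agents' rewards & Efficient & Reference\\
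\midrule
$\tO(K\sqrt{NT\min\{N,K\}})$ & & no & \cite{HMS}\\
$\tO(\sqrt{NKT}+NK)$ & any & yes & \cite{JNN}\\
$\tO(\sqrt{KT}+N^2K)$ & independent & no & \cite{JNN}\\
\midrule
$\OPT\cdot\tO(\sqrt{VKT}+(1+S)K)$ & any & yes & Theorem~\ref{thm:main}\\
$\tO(\sqrt{\kappa\,\OPT\,KT})$ & any & yes & Corollary~\ref{cor:main}\\
$O(\sqrt{KT})$ in expectation & uncorrelated & yes & Theorem~\ref{thm:exp}\\
\midrule
$\OPT\cdot\Omega(\sqrt{VKT})$ and $\OPT\cdot\Omega(SK)$ & & &
Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Other related works}

Zhang, Vuong and Luo \cite{ZVL} replace the product by the geometric mean, partly
because the product scales badly. They prove regret $\tO(K^{2/N}T^{1-1/N}+K)$ and
show that the exponent of $T$ is optimal in the worst case. Our multiplicative
guarantee gives an instance-dependent $\sqrt T$ bound for their objective as well
(Corollary~\ref{cor:main}(c)). Nash welfare has also been studied in decentralized
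\cite{WX} and dueling \cite{AG} bandits, and across rounds in place of agents
\cite{BKMS}. Agrawal and Devanur \cite{AD} apply optimism to general concave
functions of a mean reward vector. Carrasco and Cholaquidis \cite{CC} optimize
concave utilities by mirror ascent on estimated influence functions.

Our estimator comes from work on scalar rewards. Cassel, Levy and Mansour
\cite{CLM} obtain variance-dependent regret by taking the best of several slightly
biased batch means, an idea related to \cite{KW}. Cassel and Rosenberg \cite{CR}
use Feige's inequality \cite{Feige} to prove optimism for estimators of this kind.
We extend this method to a nonlinear function of a vector mean, with no dependence
on its dimension. The schedule in Section~\ref{sec:exp} is modeled on MOSS
\cite{AB}. Hellinger-type distances are an established tool for first-order regret
bounds \cite{FK}, and Corollary~\ref{cor:main}(b) is a finite-horizon form of the
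uniform PAC guarantee of \cite{DLB}. The observation that a large Nash product
forces a small total loss is central to \cite{JNN}, and Lemma~\ref{lem:param}
uses a version of it.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and let
$\one$ be the all-ones vector. All constants in $O(\cdot)$ are absolute.

A pull of arm $a\in[K]$ reveals a vector $r\in[0,1]^N$, drawn independently of the
past from a distribution $D_a$ with mean $\mu_a=(\mu_{j,a})_{j\in[N]}$. The
coordinates of $r$ may be dependent. A policy is a distribution $\pi$ on $[K]$.
Its utility vector is $u(\pi)=\sum_a\pi_a\mu_a$, and $\F(u)=\prod_ju_j$. Fix a
policy $\pi^\star$ that maximizes $\F(u(\pi))$, and put $u^\star=u(\pi^\star)$ and
$\OPT=\F(u^\star)$. We assume $\OPT>0$, as otherwise the regret is zero. In round
$t$ the learner chooses $\pi_t$ and pulls $a_t\sim\pi_t$. The regret of
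\cite{HMS,JNN} is
\[
 R_T=\OPT\sum_{t\in[T]}g(\pi_t),\qquad\text{where}\quad
 g(\pi)=1-\frac{\F(u(\pi))}{\OPT}.
\]

The following quantities appear only in the analysis. Let
\[
 y_j=1/u^\star_j,\qquad S=\ip{y}{\one-u^\star},\qquad
 \Delta_a=\ip{y}{u^\star-\mu_a},\qquad\Delta(\pi)=\sum_a\pi_a\Delta_a .
\]
The derivative of $\ln\F(u(\pi))$ at $\pi^\star$ in the direction of arm $a$ is
$-\Delta_a$, so $\Delta_a\ge0$. Since $\Delta(\pi^\star)=0$, we have $\Delta_a=0$
on the support of $\pi^\star$. For $r\sim D_a$, the weighted loss
$\ip{y}{\one-r}$ is nonnegative and has mean $m_a=S+\Delta_a$. Let $\sigma_a^2$
be its variance, and define (with $0/0=0$)
\[
 V=\max\Bigl\{\sum_a\pi_a\sigma_a^2:\ g(\pi)\le\tfrac12\Bigr\}
 \le\max_a\sigma_a^2,\qquad\nu=\max_a\frac{\sigma_a^2}{m_a}.
\]
Let $\kappa$ be the least number $\kappa\ge1$ such that
$\Var\ip{c}{r}\le\kappa\sum_jc_j^2\Var r_j$ for every arm and every
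$c\in\mathbb R_{\ge0}^N$. By Cauchy--Schwarz $\kappa\le N$, and $\kappa\le d$ if
the agents form independent groups of size at most $d$. If no two agents are
positively correlated, then $\kappa=1$.

\begin{lemma}\label{lem:param}
$\OPT\cdot(1+S)\le1$, \ $V\le3\kappa(1+S)$, \ and \ $\nu\le\kappa(1+S)$.
\end{lemma}

All proofs that are not in the main text are in Appendix~\ref{app:proofs}.

\section{Algorithms}

The \emph{padded mean} of reward vectors $r_1,\dots,r_h$ is
\begin{equation}\label{eq:pad}
 U=\frac{30\cdot\one+r_1+\dots+r_h}{h+30}.
\end{equation}
Algorithm~\ref{alg:main} takes an integer $h_0$ and integers
$B_0\ge B_1\ge\dots\ge1$. Put $h_i=2^ih_0$ and $n_i=B_ih_i$, so that
$n_{i+1}\le2n_i$. The samples of each arm are cut into consecutive \emph{blocks}
$0,1,2,\dots$, and block $i$ consists of $B_i$ \emph{batches} of $h_i$ samples.
The \emph{candidates} $U_{a,1},U_{a,2},\dots$ of arm $a$ are the padded means of
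the batches in its most recently completed block. The algorithm treats each
candidate as a separate arm and maximizes the Nash social welfare.

\begin{algorithm}[ht]
\caption{Fair multi-agent bandit with padded batch means}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $K,N,T,h_0,(B_i)_{i\ge0}$
\STATE Pull each arm $n_0$ times, stopping if $T$ rounds have passed
\FOR{$t=Kn_0+1$ to $T$}
\IF{a block was completed in round $t-1$}
\STATE Update the candidates
\STATE Find a distribution $q$ on the pairs $(a,k)$ that maximizes
$\ln\F\bigl(\sum_{a,k}q_{a,k}U_{a,k}\bigr)$ up to an additive error $1/T$
\ENDIF
\STATE $\pi_{a,t}\leftarrow\sum_kq_{a,k}$ for all $a$
\STATE Pull $a_t\sim\pi_t$ and add the reward vector to the unfinished block of
$a_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The optimization step maximizes a concave function over a simplex with at most
$KB_0$ vertices. All entries of the candidates lie in $[30/(T+30),1]$, so the
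partial derivatives are $O(NT)$, and the ellipsoid method takes time polynomial in
$N$, $KB_0$ and $\log T$. This step runs $O(K\log T)$ times. Apart from it, a
round needs one random draw and one vector addition.

The efficient algorithm of \cite{JNN} raises every entry of the reward matrix to
an upper confidence bound. The $N$ bonuses add up even when the $N$ estimation
errors cancel. Our candidates may underestimate the rewards of many agents, and
they are optimistic only in aggregate.

\paragraph{Overall approach:}
To first order, an error in the estimate of $\mu_a$ matters only through its inner
product with the unknown vector $y$. We first show that, whatever $y$ is, a padded
mean is optimistic with constant probability, even after the higher-order terms
are included. With a logarithmic number of batches, the value of the convex
program is then essentially at least $\ln\OPT$. Next we use the curvature of the
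logarithm to bound the relative regret of a round by two errors. One is the scalar
error in direction $y$, which contributes $\sqrt{VKT}$. The other is a weighted
squared Hellinger error, which contributes $SK$ under any dependence between the
agents.

\subsection{Analysis}

For $U\in(0,1]^N$ let
\[
 \Phi_a(U)=\sum_{j:\,\mu_{j,a}>0}y_j\mu_{j,a}\ln\frac{U_j}{\mu_{j,a}} .
\]
We call a candidate of arm $a$ \emph{optimistic} if $\Phi_a(U)\ge0$. To see why,
choose one candidate $U_a$ for each arm. For each $j$ the weights
$\pi^\star_ay_j\mu_{j,a}$ sum to $1$ over $a$, so Jensen's inequality gives
\[
 \ln\Bigl(y_j\sum_a\pi^\star_a(U_a)_j\Bigr)\ge
 \sum_{a:\,\mu_{j,a}>0}\pi^\star_ay_j\mu_{j,a}\ln\frac{(U_a)_j}{\mu_{j,a}}.
\]
Summing over $j$ yields
$\ln(\F(\sum_a\pi^\star_aU_a)/\OPT)\ge\sum_a\pi^\star_a\Phi_a(U_a)$. Hence in a
round $t>Kn_0$, the vector $\tilde u_t=\sum_{a,k}q_{a,k}U_{a,k}$ found by the
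algorithm satisfies
\begin{equation}\label{eq:xi}
 \ln\frac{\F(\tilde u_t)}{\OPT}\ge-\xi_t,\qquad\text{where}\quad
 \xi_t=\frac1T+\sum_a\pi^\star_a\min_k\Phi_a(U_{a,k})^- .
\end{equation}
The next lemma shows that a constant amount of padding suffices for any number of
agents.

\begin{lemma}\label{lem:opt}
If $U$ is the padded mean of $h\ge1$ independent samples of arm $a$, then
$\E\Phi_a(U)\ge0$ and $\Pr[\Phi_a(U)\ge0]\ge1/25$.
\end{lemma}

In place of the Lipschitz bound used in \cite{HMS,JNN}, we compare welfare through
\[
 H(u,v)=\sum_jy_j\bigl(\sqrt{u_j}-\sqrt{v_j}\bigr)^2,\qquad
 G(\pi)=\Delta(\pi)+4H(u(\pi),u^\star).
\]
The function $H$ is jointly convex, and $\sqrt H$ is a metric.

\begin{lemma}\label{lem:geom}
For every $u\in(0,1]^N$ and every policy $\pi$,
\begin{enumerate}
\item[(i)] $\ln(\F(u)/\OPT)\le\ip{y}{u-u^\star}-H(u,u^\star)$;
\item[(ii)] $g(\pi)\le G(\pi)$;
\item[(iii)] $\sum_a\pi_a\sigma_a^2\le V\max\{1,2G(\pi)\}$.
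\end{enumerate}
\end{lemma}

For a candidate $U$ of arm $a$, define its first-order, second-order and total
errors by
\begin{gather*}
 X_a(U)=\ip{y}{U-\mu_a},\qquad
 Y_a(U)=\bigl(H(U,\mu_a)-X_a(U)^--4\Delta_a\bigr)^+,\\
 e_a(U)=\bigl(X_a(U)-\Delta_a/2\bigr)^++Y_a(U).
\end{gather*}
The subtracted multiples of $\Delta_a$ matter. A bad arm can have $m_a$ of order
$N$ even when $S\le1$, and its larger estimation error is then absorbed by its
gap.

\begin{lemma}\label{lem:round}
In every round $t>Kn_0$,
\[
 G(\pi_t)\le66\Bigl(\xi_t+\sum_a\pi_{a,t}\max_ke_a(U_{a,k})\Bigr).
\]
\end{lemma}

It remains to bound the errors. We do so without a union bound over agents.

\begin{lemma}\label{lem:width}
Let $L\ge3$, and let $U$ be the padded mean of $h\ge100L$ independent samples of
arm $a$. With probability at least $1-5he^{-L}$,
\[
 e_a(U)\le\sigma_a\sqrt{2L/h}+100LS/h .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
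Let $\delta\in(0,1)$ and $L=\lceil\ln(8KT/\delta)\rceil$. Run
Algorithm~\ref{alg:main} with $h_0=100L$ and $B_i=25L$ for all $i$. On every
instance, with probability at least $1-\delta$, all sets $I\subseteq[T]$ satisfy
\[
 \sum_{t\in I}g(\pi_t)=O\Bigl(\sqrt{VK|I|L^3}+(1+S)KL^3\Bigr).
\]
In particular, $R_T=\OPT\cdot O\bigl(\sqrt{VKTL^3}+(1+S)KL^3\bigr)$.
\end{theorem}

\begin{proof}
Draw the first $T$ samples of every arm in advance, and consider the blocks
contained in them. For $t>Kn_0$, let $h_{a,t}$ be the batch size of the candidates
of arm $a$ in round $t$, and put
\[
 x_t=L/h_{a_t,t},\qquad w_t=\sum_a\pi_{a,t}L/h_{a,t}.
\]
We use three events.

First, every block contains an optimistic candidate. By Lemma~\ref{lem:opt} this
fails with probability at most $KT(24/25)^{25L}\le KTe^{-L}$.

Second, the bound of Lemma~\ref{lem:width} holds for every batch. The batch sizes
sum to at most $KT$, so this fails with probability at most $5KTe^{-L}$.

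Third, $\sum_tw_t\le2\sum_tx_t+2L$. Given the past, $x_t\in[0,1]$ has mean $w_t$.
Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\E\exp(\sum_t(w_t/2-x_t))\le1$. By
Markov's inequality this event fails with probability at most $e^{-L}$.

All three events hold with probability at least $1-7KTe^{-L}\ge1-\delta$, and we
assume from now on that they do. An arm completes at most $\log_2T\le2L$ blocks.
While its candidates come from block $i$, it is pulled at most $n_{i+1}=50Lh_i$
times. Hence $\sum_tx_t\le100KL^3$, and
\begin{equation}\label{eq:sumw}
 \sum_tw_t\le201KL^3 .
\end{equation}

Fix $t>Kn_0$ and let $c_t=\max\{1,2G(\pi_t)\}$. The first event gives $\xi_t=1/T$.
By Lemma~\ref{lem:round} and the second event, and then by Cauchy--Schwarz and
Lemma~\ref{lem:geom}(iii),
\begin{align*}
 G(\pi_t)&\le66\Bigl(\frac1T+\sum_a\pi_{a,t}\sigma_a\sqrt{2L/h_{a,t}}
 +100Sw_t\Bigr)\\
 &\le66\Bigl(\frac1T+\sqrt{2Vc_tw_t}+100Sw_t\Bigr).
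\end{align*}
Lemma~\ref{lem:geom}(ii) gives
$g(\pi_t)\le\min\{1,G(\pi_t)\}\le2G(\pi_t)/c_t$. Since $c_t\ge1$,
\[
 g(\pi_t)\le132\Bigl(\frac1T+\sqrt{2Vw_t}+100Sw_t\Bigr).
\]
Each of the first $Kn_0=2500KL^2$ rounds contributes at most $1$. Summing over
$I$, with Cauchy--Schwarz and \eqref{eq:sumw}, we obtain
\[
 \sum_{t\in I}g(\pi_t)\le2500KL^2+
 132\Bigl(1+\sqrt{402\,VK|I|L^3}+20100\,SKL^3\Bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
On the event of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] $R_T=O\bigl(\OPT\sqrt{\kappa(1+S)KTL^3}\bigr)
=O\bigl(\sqrt{\kappa\,\OPT\,KTL^3}\bigr)$.
\item[(b)] For every $\epsilon\in(0,1)$, the number of rounds with
$\F(u(\pi_t))<(1-\epsilon)\OPT$ is
$O\bigl(KL^3(V/\epsilon^2+(1+S)/\epsilon)\bigr)$.
\item[(c)] The regret for the geometric mean satisfies
\[
 \sum_{t\in[T]}\bigl(\OPT^{1/N}-\F(u(\pi_t))^{1/N}\bigr)
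 =\OPT^{1/N}\cdot O\Bigl(\frac{\sqrt{VKTL^3}}{N}+(1+S+V)KL^3\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), note that $\sum_tg(\pi_t)\le T$. So the second term $x=(1+S)KL^3$ of the
theorem can be replaced by $\min\{T,x\}\le\sqrt{Tx}$. Now apply
Lemma~\ref{lem:param}. For (b), let $I$ be the set of these rounds, use
$\epsilon|I|\le\sum_{t\in I}g(\pi_t)$, and solve for $|I|$. For (c), count the
rounds with $g>1/2$ by (b). In every other round
$1-(1-g)^{1/N}\le-\ln(1-g)/N\le2g/N$.
\end{proof}

For example, if the agents are uncorrelated and their optimal utilities are at
least $0.1$, then the bound in (c) is $\tO(\sqrt{KT/N}+NK)$.

\subsection{A Schedule with No Logarithm in the Leading Term}\label{sec:exp}

For a bound in expectation, optimism may fail, provided that it fails by little.
We can therefore use fewer batches as an arm collects samples, and a single batch
once the batch size reaches $T/K$.

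\begin{theorem}\label{thm:exp}
Let $T\ge K$, $\tau=T/K$ and $\Lambda=\ln(e\tau)$. Run Algorithm~\ref{alg:main}
with $h_0=100$ and $B_i=1+\lceil50(\ln(\tau/h_i))^+\rceil$. On every instance,
\begin{align*}
 \E R_T&=\OPT\cdot O\bigl(\sqrt{\nu SKT}+(1+S+\nu)K\Lambda^3\bigr)\\
 &=O\bigl(\sqrt{\kappa(1-\OPT)KT}+\kappa K\Lambda^3\bigr).
\end{align*}
In particular, if $\kappa=1$ then $\E R_T=O(\sqrt{KT})$ for every $N$.
\end{theorem}

The proof again starts from Lemma~\ref{lem:round}. Its additional ingredient is
that the algorithm never reads an unfinished block, so whether a block gets
completed is independent of its contents.

\section{Lower Bounds}

The following bounds hold for a prescribed optimal utility vector, even if the
learner is told this vector.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $u\in(0,1)^N$. Put $y_j=1/u_j$ and $S=\ip{y}{\one-u}$. Each
instance below has $u^\star=u$, and hence $\OPT=\F(u)$.
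\begin{enumerate}
\item[(a)] Let $D$ be any distribution on $[0,1]^N$ with mean $u$ and
$\sigma^2=\Var_{r\sim D}\ip{y}{r}>0$, and let
$T\ge K\max\{N,S,\sigma^2\}^2/\sigma^2$. For every algorithm there is an instance
whose best arm has law $D$, with $\sigma^2\le V\le2\sigma^2$, on which
$\E R_T\ge\OPT\sqrt{VKT}/32$.
\item[(b)] Suppose the agents are partitioned into groups of size $d$, and $u$ is
constant on each group. For every $T$ and every algorithm there is an instance
with $\kappa\le d$ on which $\E R_T\ge\OPT\min\{T,\sqrt{dSKT}\}/24$.
\item[(c)] Suppose $S\ge1$. There is an instance with $V=0$ such that every
algorithm with expected regret $o(T)$ on each fixed instance has
$\liminf_{T\to\infty}\E R_T\ge\OPT\cdot S(K-1)/8$ on it.
\end{enumerate}
\end{theorem}

Parts (a) and (c) match the two terms of Theorem~\ref{thm:main} up to logarithmic
factors. Part (b) matches the first bound of Corollary~\ref{cor:main}(a), capped
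at the trivial $T\cdot\OPT$, whenever $S\ge1$. For $u_j=N/(N+1)$ we have $S=1$ and
$\OPT\ge1/e$. Taking $d=N$ then shows that a bound with leading term
$\tO(\sqrt{KT})$ cannot hold under arbitrary dependence.

\appendix
\section{Notations}
\begin{center}\small
\begin{tabular}{ll}
\toprule
$u^\star$, $y$, $S$ & optimal utilities, their reciprocals, and $\sum_j(y_j-1)$\\
$m_a$, $\sigma_a^2$, $\Delta_a$ & mean and variance of $\ip{y}{\one-r}$ on arm
$a$, and the gap $m_a-S$\\
$V$, $\nu$, $\kappa$ & variance, variance-to-mean and correlation parameters\\
$g$, $G$ & relative regret of a policy, and its convex upper bound\\
$h_i$, $B_i$, $n_i$ & batch size, number of batches, and length of block $i$\\
$\Phi_a$, $\xi_t$ & optimism of a candidate, and shortfall of optimism in round
$t$\\
$X_a$, $Y_a$, $e_a$ & errors of a candidate\\
$T_a$ & number of pulls of arm $a$ in $T$ rounds\\
\bottomrule
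\end{tabular}
\end{center}

\section{Missing Proofs}\label{app:proofs}

We use three published inequalities. In each, $W_1,\dots,W_h$ are i.i.d.\ and
$L>0$.
\begin{itemize}
\item \emph{Feige} \cite{Feige}. If $W_s\ge0$ and $\E W_s=1$, then
$\Pr[\sum_sW_s<h+1]\ge1/13$.
\item \emph{Bernstein} \cite[Chapter 2]{BLM}. If $\E W_s=0$, $\Var W_s=\sigma^2$
and $W_s\le c$, then $\Pr[\sum_sW_s>\sqrt{2h\sigma^2L}+cL]\le e^{-L}$.
\item \emph{Hoeffding} \cite[Theorem 1]{Hoef}. If $W_s\in[0,1]$ has mean $p$ and
$\hat p$ is the sample average, then
$\Pr[\mathrm{kl}(\hat p,p)>L/h]\le2e^{-L}$, where $\mathrm{kl}$ is the relative
entropy between Bernoulli distributions.
\end{itemize}
Throughout, $\phi(z)=z-1-\ln z\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Since $y_j\ge1$, we have $1/\OPT=\prod_j(1+(y_j-1))\ge1+S$. A variable in $[0,1]$
with mean $\mu$ has variance at most $\mu(1-\mu)$, so
\begin{equation}\label{eq:var}
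 \sigma_a^2\le\kappa\sum_jy_j^2\mu_{j,a}(1-\mu_{j,a}).
\end{equation}
As $y_j\mu_{j,a}\le y_j\le1+S$, this gives $\sigma_a^2\le\kappa(1+S)m_a$, which is
the bound on $\nu$.

Now let $g(\pi)\le1/2$, $u=u(\pi)$ and $z_j=y_ju_j$. Then
$\Delta(\pi)=\sum_j(1-z_j)$, and so
\[
 \Delta(\pi)+\sum_j\phi(z_j)=-\sum_j\ln z_j\le\ln2 .
\]
All terms on the left are nonnegative, and $\phi(z)>\ln2$ for $z\ge3$. Hence
$\Delta(\pi)\le1$ and $z_j\le3$ for all $j$. By \eqref{eq:var} and the concavity
of $x(1-x)$,
\[
 \sum_a\pi_a\sigma_a^2\le\kappa\sum_jz_jy_j(1-u_j)\le3\kappa(S+\Delta(\pi))
 \le3\kappa(1+S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Drop the index $a$, and discard the agents with $\mu_j=0$. Write $b=30$ and
\[
 \theta_j=y_j\mu_j,\quad\ell_j=1-\mu_j,\quad\Sigma_j=\sum_{s\le h}r_{s,j},\quad
 M_j=h\mu_j+b,\quad z_j=\frac{\Sigma_j+b}{M_j},\quad
 \lambda=\sum_j\frac{\theta_j\ell_j}{M_j}.
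\]
If $\lambda=0$, then every remaining agent has $\mu_j=1$, and $\Phi(U)=0$ almost
surely. Assume $\lambda>0$. We have $\E z_j=1$, and $\ln x\ge1-1/x$ gives
\[
 \ln\frac{U_j}{\mu_j}=\ln\frac{M_j}{(h+b)\mu_j}+\ln z_j
 \ge\frac{b\ell_j}{M_j}+(z_j-1)-\phi(z_j).
\]
Therefore
\begin{equation}\label{eq:phi}
 \Phi(U)\ge b\lambda+\sum_j\theta_j(z_j-1)-\sum_j\theta_j\phi(z_j).
\end{equation}

We bound the mean of the last sum by integrating a generating function, as in
\cite{CS}. For $x\in(0,1]$ and $r\in[0,1]$ we have $x^r\le1-r+rx$, so
\[
 \E\frac1{\Sigma_j+1}=\int_0^1\E x^{\Sigma_j}\,dx
 \le\int_0^1(1-\mu_j+\mu_jx)^h\,dx\le\frac1{(h+1)\mu_j}.
\]
The map $x\mapsto x/(1+(b-1)x)$ is increasing and concave, and it sends
$1/(\Sigma_j+1)$ to $1/(\Sigma_j+b)$. By Jensen's inequality,
\[
 \E\frac1{\Sigma_j+b}\le\frac1{(h+1)\mu_j+b-1}=\frac1{M_j-\ell_j}.
\]
Since $\ell_j\le1\le M_j/b$, it follows that
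\[
 \E\phi(z_j)=\E\ln\frac1{z_j}\le\E\frac1{z_j}-1\le\frac{\ell_j}{M_j-\ell_j}
 \le\frac b{b-1}\cdot\frac{\ell_j}{M_j}.
\]
So the last sum in \eqref{eq:phi} has mean at most $b\lambda/(b-1)$. This proves
$\E\Phi(U)\ge0$. By Markov's inequality, that sum exceeds $(b-1)\lambda$ with
probability at most $b/(b-1)^2=30/841$.

For the middle sum, let $W_s=\lambda^{-1}\sum_j\theta_j(1-r_{s,j})/M_j$. These
variables are i.i.d.\ and nonnegative with mean $1$, and
$\sum_j\theta_j(z_j-1)=\lambda(h-\sum_sW_s)$. By Feige's inequality this is at
least $-\lambda$ with probability at least $1/13$. Thus the right side of
\eqref{eq:phi} is nonnegative with probability at least $1/13-30/841>1/25$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
For $u\in[0,1]^N$ put $z_j=\sqrt{y_ju_j}$. Then $H(u,u^\star)=\sum_j(z_j-1)^2$ and
\[
 \ip{y}{u-u^\star}-H(u,u^\star)=2\sum_j(z_j-1).
\]
If $u$ is positive, then also $\ln(\F(u)/\OPT)=2\sum_j\ln z_j$. Part (i) follows
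from $\ln z\le z-1$.

For (ii), let $u=u(\pi)$. If $H(u,u^\star)\ge1/4$, then $G(\pi)\ge1\ge g(\pi)$.
Otherwise every $z_j\ge1/2$, so $\ln z_j\ge(z_j-1)-(z_j-1)^2$. Hence
\[
 g(\pi)\le-\ln\frac{\F(u)}{\OPT}\le-2\sum_j(z_j-1)+2H(u,u^\star)
 =\Delta(\pi)+3H(u,u^\star).
\]

For (iii), let $s=1/\max\{1,2G(\pi)\}$ and $\pi'=s\pi+(1-s)\pi^\star$. The
function $G$ is convex and $G(\pi^\star)=0$, so
$g(\pi')\le G(\pi')\le sG(\pi)\le1/2$. Thus
$s\sum_a\pi_a\sigma_a^2\le\sum_a\pi'_a\sigma_a^2\le V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Drop the index $t$. Let $\E_q$ denote the average over $(a,k)\sim q$, and
abbreviate $X=X_a(U_{a,k})$, $Y=Y_a(U_{a,k})$ and $Q=H(U_{a,k},\mu_a)$. We have
$\ip{y}{\tilde u-u^\star}=\E_q[X-\Delta_a]$. So \eqref{eq:xi} and
Lemma~\ref{lem:geom}(i) give
\begin{equation}\label{eq:key}
 0\le H(\tilde u,u^\star)\le\xi+\E_q[X-\Delta_a].
\end{equation}
By joint convexity, $H(\tilde u,u(\pi))\le\E_qQ$. The triangle inequality for
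$\sqrt H$ then gives $H(u(\pi),u^\star)\le2H(\tilde u,u^\star)+2\E_qQ$. We raise
the coefficient of the nonnegative term $H(\tilde u,u^\star)$ from $8$ to $66$,
and then use \eqref{eq:key} and $Q\le Y+X^-+4\Delta_a$:
\begin{align*}
 G(\pi)&\le\E_q\Delta_a+66H(\tilde u,u^\star)+8\E_qQ\\
 &\le66\xi+\E_q\bigl[66X+8X^--33\Delta_a+8Y\bigr].
\end{align*}
Finally, $66X+8X^-\le66X^+$ and $X^+-\Delta_a/2\le(X-\Delta_a/2)^+$. So the
bracket is at most $66e_a(U_{a,k})$.
\end{proof}

The next two proofs use the following facts about a padded mean $U$ of samples
$r_1,\dots,r_h$ of one arm, whose index we drop. Put $Z_s=\ip{y}{\one-r_s}\ge0$
and $X=X(U)$. By \eqref{eq:pad},
\begin{equation}\label{eq:X}
 X=\frac{30m+\sum_s(m-Z_s)}{h+30}.
\end{equation}
Moreover,
\begin{equation}\label{eq:crude}
 \bigl(\sqrt{U_j}-\sqrt{\mu_j}\bigr)^2\le|U_j-\mu_j|\le2-U_j-\mu_j,
 \qquad\sum_jy_j(2-U_j-\mu_j)=2m-X .
\end{equation}

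\begin{proof}[Proof of Lemma~\ref{lem:width}]
If $m=0$, then $U=\mu=\one$ almost surely and $e(U)=0$. Assume $m>0$. The
variables $m-Z_s$ are centered, have variance $\sigma^2$, and are at most $m$. By
\eqref{eq:X} and Bernstein's inequality, with probability at least $1-e^{-L}$,
\[
 X\le\sigma\sqrt{2L/h}+(30+L)m/h\le\sigma\sqrt{2L/h}+11L(S+\Delta)/h .
\]
Since $11L/h\le1/2$, this implies
\begin{equation}\label{eq:first}
 (X-\Delta/2)^+\le\sigma\sqrt{2L/h}+11LS/h .
\end{equation}

To bound $Y$, consider the squared Hellinger distance between Bernoulli
distributions,
\[
 \psi(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2 .
\]
Its square root is a metric, and it is at most $2|p-p'|$ and at most
$\mathrm{kl}(p,p')$. We also have
\begin{equation}\label{eq:trig}
 (\sqrt p-\sqrt{p'})^2\le(2-p-p')\,\psi(p,p').
\end{equation}
Indeed, write $p=\cos^2\alpha$ and $p'=\cos^2\beta$ with
$\alpha,\beta\in[0,\pi/2]$. Then $\psi(p,p')=4\sin^2\frac{\alpha-\beta}2$, the
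left side of \eqref{eq:trig} equals $\psi(p,p')\sin^2\frac{\alpha+\beta}2$, and
$\sin^2\frac{\alpha+\beta}2\le\sin^2\alpha+\sin^2\beta=2-p-p'$.

Let $\gamma=(2L+124)/h\le1$, and let $A_j$ be the event $\psi(U_j,\mu_j)>\gamma$.
Fix $j$ and $s$. Let $\hat p$ be the ordinary average of the $j$th coordinates of
the samples, after $r_s$ is replaced by an independent copy. Then
$|U_j-\hat p|\le31/h$, so
\[
 \psi(U_j,\mu_j)\le2\psi(\hat p,\mu_j)+2\psi(U_j,\hat p)
 \le2\,\mathrm{kl}(\hat p,\mu_j)+124/h .
\]
Thus $A_j$ is contained in the event $\mathrm{kl}(\hat p,\mu_j)>L/h$. That event
is independent of $r_s$, and by Hoeffding's inequality it has probability at most
$2e^{-L}$. Consequently
\[
 \Pr[A_j]\le2e^{-L},\qquad
 \E\bigl[(1-r_{s,j})\ind\{A_j\}\bigr]\le2e^{-L}(1-\mu_j).
\]
Since $1-U_j=\sum_s(1-r_{s,j})/(h+30)$, the nonnegative variable
\[
 \Gamma=\sum_jy_j(2-U_j-\mu_j)\ind\{A_j\}
\]
has mean at most $4me^{-L}$. By Markov's inequality, $\Gamma\le m/h$ with
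probability at least $1-4he^{-L}$. Suppose this holds. Apply \eqref{eq:crude} to
the agents for which $A_j$ occurs and \eqref{eq:trig} to the others:
\[
 H(U,\mu)\le\gamma(2m-X)+\Gamma\le X^-+(4L+249)m/h\le X^-+87L(S+\Delta)/h .
\]
Since $87L/h\le4$, we get $Y(U)\le87LS/h$. Adding \eqref{eq:first} proves the
bound. The total failure probability is at most $(1+4h)e^{-L}\le5he^{-L}$.
\end{proof}

\subsection{The Schedule with No Logarithm in the Leading Term}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Draw an infinite sequence of samples of each arm in advance. Let $\bar e_{a,i}$ be
the largest value of $e_a$, and $\zeta_{a,i}$ the smallest value of $\Phi_a^-$,
among the padded means in block $i$ of arm $a$. Let $C_{a,i}$ be the event that
this block is completed within $T$ rounds. Recall that $a_t\sim\pi_t$ given the
past, and that arm $a$ is pulled at most $2n_i$ times while its candidates come
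from block $i$. So Lemmas~\ref{lem:geom}(ii) and~\ref{lem:round} give
\begin{equation}\label{eq:split}
 \frac{\E R_T}{\OPT}\le Kn_0+66\Bigl(1+T\sum_a\pi^\star_a\sum_i\E\zeta_{a,i}
 +\sum_{a,i}2n_i\,\E\bigl[\bar e_{a,i}\ind\{C_{a,i}\}\bigr]\Bigr).
\end{equation}
Here $Kn_0=O(K\Lambda)$.

\emph{One batch.} Let $U$ be a padded mean of $h\ge100$ samples of one arm. By
\eqref{eq:X},
\[
 0\le\E X=\frac{30m}{h+30}\le\frac{30S}h+\frac\Delta4,\qquad
 \Var X\le\frac{\nu m}h .
\]
The inequality $\ln x\le2(\sqrt x-1)$, applied to each agent, gives
$X-\Phi(U)\ge H(U,\mu)\ge0$. In particular $\Phi(U)^-\le X^-+(X-\Phi(U))$. Since
$\E\Phi(U)\ge0$ by Lemma~\ref{lem:opt},
\begin{equation}\label{eq:moments}
 \E H(U,\mu)\le\frac{30m}h,\qquad
 \E\Phi(U)^-\le\sqrt{\frac{\nu m}h}+\frac{30m}h .
\end{equation}

\emph{Failures of optimism.} If $\pi^\star_a>0$, then $m_a=S$. The variable
$\zeta_{a,i}$ is at most the value of $\Phi_a^-$ on the first batch of the block,
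and it vanishes if any other batch is optimistic. The batches are independent, and
$(24/25)^{B_i-1}\le\min\{1,h_i/\tau\}^2$. By Lemma~\ref{lem:opt} and
\eqref{eq:moments},
\[
 \sum_i\E\zeta_{a,i}\le\sum_i\min\{1,h_i/\tau\}^2
 \Bigl(\sqrt{\frac{\nu S}{h_i}}+\frac{30S}{h_i}\Bigr)
 =O\Bigl(\sqrt{\frac{\nu S}\tau}+\frac S\tau\Bigr),
\]
because the terms decay geometrically on both sides of $h_i=\tau$. This
contributes $O(\sqrt{\nu SKT}+SK)$ to \eqref{eq:split}.

\emph{The error of one block.} We claim that for every arm $a$,
\begin{equation}\label{eq:block}
 \E\bar e_{a,i}\le\epsilon_i:=\sqrt{\frac{2B_i\nu S}{h_i}}
 +\frac{90B_i(S+\nu)}{h_i}.
\end{equation}
For each batch put $X'=X-\E X$. Then
$(X-\Delta_a/2)^+\le30S/h_i+(X'-\Delta_a/4)^+$.

Suppose $\Delta_a\le S$, so that $m_a\le2S$. The largest $|X'|$ in the block is at
most the square root of the sum of the $B_i$ squares, so its mean is at most
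$\sqrt{2B_i\nu S/h_i}$. Since $Y_a(U)\le H(U,\mu_a)$, \eqref{eq:moments} shows
that the largest $Y_a$ has mean at most $60B_iS/h_i$.

Suppose $\Delta_a>S$, so that $m_a\le2\Delta_a$. Then $Y_a=0$ by
\eqref{eq:crude}. Also $(X'-\Delta_a/4)^+\le X'^2/\Delta_a$, which has mean at
most $2\nu/h_i$ for each batch. In both cases \eqref{eq:block} follows.

\emph{Summing over blocks.} The algorithm does not use the samples of a block
until the block is complete. So $C_{a,i}$ is determined by the other blocks and
the internal randomness, and it is independent of $\bar e_{a,i}$. It also implies
$h_i\le T_a$. Hence
\[
 \sum_{a,i}n_i\,\E\bigl[\bar e_{a,i}\ind\{C_{a,i}\}\bigr]
 \le\E\sum_a\sum_{i:\,h_i\le T_a}n_i\epsilon_i,\qquad
 n_i\epsilon_i=B_i^{3/2}\sqrt{2\nu Sh_i}+90B_i^2(S+\nu).
\]
Over the indices with $h_i<\tau$, we have $\sum_iB_i^{3/2}\sqrt{h_i}=O(\sqrt\tau)$
and $\sum_iB_i^2=O(\Lambda^3)$. The indices with $\tau\le h_i\le T_a$ have
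$B_i=1$. There are at most $2T_a/\tau$ of them, and over them
$\sum_i\sqrt{h_i}=O(\sqrt{T_a})$. Since $\sum_aT_a=T$ and
$\sum_a\sqrt{T_a}\le\sqrt{KT}$, the total is
$O(\sqrt{\nu SKT}+(S+\nu)K\Lambda^3)$. This proves the first bound.

For the second bound, Lemma~\ref{lem:param} gives $\OPT\cdot\nu\le\kappa$ and
$\OPT\cdot S\le1-\OPT$. The last statement follows from
$K\Lambda^3=O(K\sqrt\tau)=O(\sqrt{KT})$.
\end{proof}

\subsection{The Lower Bounds}

We begin with the standard hidden-arm argument of \cite{ACFS}, adapted to the Nash
product.

\begin{lemma}\label{lem:hidden}
Let $K,u,y$ be as in Theorem~\ref{thm:lower}. Let $D$ and $D'$ have means $u$ and
$u'$, with $\Delta=\ip{y}{u-u'}\in(0,1]$. Let $\mathcal I_a$ be the instance with
$D$ on arm $a$ and $D'$ on every other arm. On $\mathcal I_a$ we have $u^\star=u$
and
\begin{equation}\label{eq:pulls}
 \E R_T\ge\OPT\cdot\Delta\cdot\E[T-T_a]/2 .
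\end{equation}
If also $\KL(D'\|D)\le K/(8T)$, then every algorithm has
$\E R_T\ge\OPT\cdot\Delta T/8$ on some $\mathcal I_a$.
\end{lemma}

\begin{proof}
On $\mathcal I_a$, the inequality $z\le e^{z-1}$ gives
\[
 \F(u(\pi))/\F(u)\le e^{-\Delta(1-\pi_a)}\le1-\Delta(1-\pi_a)/2 .
\]
This proves $u^\star=u$ and \eqref{eq:pulls}. Let $\E_0$ refer to the instance
with $D'$ on all arms, and choose $a$ with $\E_0T_a\le T/K$. By Pinsker's
inequality and the chain rule for relative entropy, on $\mathcal I_a$ we have
\[
 \E T_a\le\E_0T_a+T\sqrt{\E_0[T_a]\,\KL(D'\|D)/2}\le T/2+T/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (a) and (b) we bound relative entropy by the $\chi^2$ divergence.

(a) Let $Z=\ip{y}{\one-r}$. Under $D$ it has mean $S$ and variance $\sigma^2$, and
always $-S\le Z-S\le N$. Put $\gamma=\sqrt{K/(8T)}/\sigma$. The assumption on $T$
gives $\gamma\max\{N,S,\sigma^2\}\le1$. Define $D'$ by the density
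$1+\gamma(Z-S)\in[0,2]$ with respect to $D$. Then $\Delta=\gamma\sigma^2\le1$ and
$\KL(D'\|D)\le\gamma^2\sigma^2=K/(8T)$. The variance of $Z$ under $D'$ is at most
$\E_{D'}(Z-S)^2\le2\sigma^2$, so every $\mathcal I_a$ has
$\sigma^2\le V\le2\sigma^2$. Lemma~\ref{lem:hidden} gives
\[
 \E R_T\ge\OPT\cdot\sigma\sqrt{KT}/(8\sqrt8)\ge\OPT\sqrt{VKT}/32 .
\]

(b) Under $D$, all agents of a group receive the same Bernoulli reward, with mean
given by $u$, and different groups are independent. Define $D'$ in the same way
from
\[
 u'=u-\gamma(\one-u),\qquad\gamma=\min\bigl\{1/S,\sqrt{dK/(8ST)}\bigr\}.
\]
We have $u'\ge0$ because $(1-u_j)/u_j\le S$. The instances have $\kappa\le d$ and
$\Delta=\gamma S\le1$. A group with mean $p$ contributes at most
$\gamma^2(1-p)/p$ to $\KL(D'\|D)$, so $\KL(D'\|D)\le\gamma^2S/d\le K/(8T)$.
Lemma~\ref{lem:hidden} gives $\E R_T\ge\OPT\min\{T,\sqrt{dSKT/8}\}/8$.

(c) Let arm $1$ always return $u$, and let every other arm always return
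$u'=u-(\one-u)/S\ge0$. This instance has $V=0$ and $\Delta=1$. By
\eqref{eq:pulls} its regret is at least $\frac12\OPT\sum_{a\ne1}\E T_a$. So it
suffices to show that $\Pr[T_a\le S/4]\to0$ for each $a\ne1$.

Change arm $a$ so that it returns $\one$ with probability $2/(S+1)$ and $u'$
otherwise, and write $\Pr'$ and $\E'$ for the changed instance. The mean of arm
$a$ becomes $u+(\one-u)/S$, which exceeds the mean of every other arm in every
coordinate. So there is a $c>0$ with $g(\pi)\ge c(1-\pi_a)$ for all $\pi$. Regret
$o(T)$ then forces $\E'[T-T_a]=o(T)$, and hence $\Pr'[T_a\le S/4]\to0$.

With probability at least $1-\frac S4\cdot\frac2{S+1}\ge\frac12$, the first
$\lfloor S/4\rfloor$ samples of the changed arm all equal $u'$. Given this event,
the runs on the two instances can be coupled to agree for as long as arm $a$ has
been pulled at most $S/4$ times. Therefore
$\Pr[T_a\le S/4]\le2\Pr'[T_a\le S/4]\to0$.
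\end{proof}

\end{document}
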